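# On sharp convergence rates of a descent method for split feasibility problems with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kutbi, Latif, and Qin obtained strong convergence of a descent method that handles infinitely many fixed point constraints through $W$-mappings with weights $\eta_i\le\eta<1$. We determine how fast this method can find the minimum-norm point of a strongly convex body in $\mathbb R^d$, $d\ge2$, from projections onto supporting half-spaces. For any normals and control sequences fixed in advance, the worst-case error after $n$ steps is at least of order $(\log n)^{-1/(d-1)}$, and this order can be attained. For evenly spread normals, we find the exact optimal order for all weights with $\inf_i i(1-\eta_i)>0$. We also show that every nonadaptive scheme built from nonexpansive operations and $N$ such projections has worst-case error at least of order $N^{-1/(d+1)}$. The descent method reaches this bound once its weights and depths are changed. The upper bounds come from an estimate for split feasibility problems in Hilbert spaces, valid for projection constraints under an interior point condition.

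**MSC:** 47H09; 47J25; 52A27; 65K15; 90C34

**Keywords:** Convergence rate; Descent method; Lower bound; Split feasibility problem; $W$-mapping

## 1 Introduction-preliminaries

Throughout, $A:H_1\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces, and $C\subset H_1$ and $Q\subset H_2$ are closed and convex. We write $\mathrm{Proj}_C$ for the metric projection and $B(z,r)$ for a closed ball.

The split feasibility problem of Censor and Elfving [3] asks for a point of $C\cap A^{-1}(Q)$. Given nonexpansive mappings $S_1,S_2,\dots$ on $H_1$, suppose that
$$\Omega=C\cap A^{-1}(Q)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i)\neq\emptyset.$$
For a $\tau$-strongly monotone and $\mathcal L$-Lipschitz mapping $F$ on $H_1$, there is exactly one $\tilde x\in\Omega$ with
$$\langle F\tilde x,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega.\tag{1.1}$$

The $W$-mapping [14] of depth $k$ with weights $\eta_i\in(0,1)$ is $W_k=U_{k,1}$, where
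$$U_{k,k+1}=I,\qquad U_{k,i}=(1-\eta_i)I+\eta_iS_iU_{k,i+1}\quad(1\le i\le k).$$
We put $p_0=1$ and $p_i=\eta_1\cdots\eta_i$. Consider the iteration
$$\begin{cases}y_n=\gamma_n\mathrm{Proj}_C\bigl(x_n+\gamma A^*(\mathrm{Proj}_Q-I)Ax_n\bigr)+(1-\gamma_n)x_n,\\ x_{n+1}=\beta_n(I-\mu\alpha_nF)W_{k_n}y_n+(1-\beta_n)x_n,\end{cases}\tag{1.2}$$
where $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $0<\gamma<\|A\|^{-2}$, and $0<\mu<2\tau/\mathcal L^2$. For $k_n=n$, this is the method of Kutbi, Latif, and Qin [9], with their maximal monotone operators taken to be normal cones. It builds on Yamada's descent method [16]. Under the assumption
$$\eta_i\le\eta<1,\quad\forall i\ge1,\tag{1.3}$$
and conditions on the control sequences, Theorem 2.1 of [9] gives $x_n\to\tilde x$. (Its proof also uses $\alpha_n\to0$.) No rate is given there.

We ask how good a rate could be. An arbitrary family may begin with any number of identity mappings, so a useful lower bound should concern simple constraints in an order that the user chooses.

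**The model problem.** Let $d\ge2$ and $\theta=2/(d-1)$. Let $\mathcal K$ be the class of sets $K\subset B(0,3)\subset\mathbb R^d$ that contain a ball of radius $1/2$ and are intersections of balls of radius $2$. Denote the minimum-norm point of $K$ by $x_K$. For a unit vector $a$, put
$$h_K(a)=\max_{y\in K}\langle a,y\rangle,\qquad H_K(a)=\{x:\langle a,x\rangle\le h_K(a)\}.$$
The user chooses a dense sequence $\{a_i\}$ in the unit sphere. In (1.2) we take $C=Q=\mathbb R^d$, $A=F=I$, and $S_i=\mathrm{Proj}_{H_K(a_i)}$. Then $\Omega=K$, $\tilde x=x_K$, and
$$x_{n+1}=\beta_n(1-\mu\alpha_n)W_{k_n}x_n+(1-\beta_n)x_n.\tag{1.4}$$
The normals, the parameters, and $x_1$ do not depend on $K$. The worst-case error is
$$E_n=\sup_{K\in\mathcal K}\|x_n-x_K\|.$$

We call the normals *evenly spread* if
$$r_m:=\max_{\|a\|=1}\min_{i\le m}\|a-a_i\|=O(m^{-1/(d-1)}).$$
This holds, by a packing argument, if each new normal is as far as possible from the preceding ones. The rate will be described by
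$$\varepsilon_n=\min_{1\le m\le n}\Bigl(\frac1{m^{\theta}}+\frac1{np_m}\Bigr)^{1/2}.\tag{1.5}$$

Several quantitative results are known for related methods. Körnlein [8] and Kohlenbach and Pinto [7] obtained rates of metastability. Sabach and Shtern [13] and Cheval and Leuştean [4] obtained $O(1/n)$ bounds on fixed point residuals with steps of order $1/n$, which we also use. Methods that project onto one constraint at a time were studied by Nedić [10] and by Wang and Bertsekas [15] under regularity assumptions on the constraints. The closest work on $W$-mappings is the preprint [17]. It allows triangular arrays of weights, gives weight-dependent rates, and shows that $\lim_kW_k$ need not exist when $\inf_ip_i>0$. To our knowledge, matching bounds on the distance to the solution, with a lower bound valid for all step sizes, have not been obtained for an infinite family of this kind.

In this paper, we show that (1.3) forces a logarithmic rate. For $k_n=n$, evenly spread normals, and $\inf_ii(1-\eta_i)>0$, the best order of $E_n$ is exactly $\varepsilon_n$. We then find the limit for all nonadaptive nonexpansive schemes, and show that logarithmic slowness already occurs for the unit ball.

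Some ingredients are classical. The exponent $\theta$ comes from polyhedral approximation [5], and Lemma 1.5 is a version of the grid estimate for strongly convex sets [1, 12]. The use of an interior ball in projection methods goes back to [6]. Comparing two nearly indistinguishable problems is standard [11], and accumulating their discrepancy over rarely used queries resembles the hybrid argument of [2]. Here it is the *squares* of the discrepancies that add (Lemma 1.3), and this produces the exponent $d+1$.

The proofs rest on six lemmas.

**Lemma 1.1** ([16]) *Put $\sigma=1-\sqrt{1-\mu(2\tau-\mu\mathcal L^2)}\in(0,1]$. For $\alpha\in(0,1)$, the mapping $I-\mu\alpha F$ is $(1-\sigma\alpha)$-Lipschitz.*

For $z\in\Omega$, we have $\|W_{k_n}y_n-z\|\le\|x_n-z\|$ by [9, (2.3)]. Hence
$$\|x_{n+1}-z\|\le(1-\sigma\alpha_n\beta_n)\|x_n-z\|+\mu\alpha_n\beta_n\|Fz\|,$$
and induction gives
$$\|W_{k_n}y_n-z\|\le\|x_n-z\|\le\max\{\|x_1-z\|,\ \mu\|Fz\|/\sigma\}.\tag{1.6}$$

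**Lemma 1.2** *For a unit vector $a\in\mathbb R^d$ and $0<r\le1$, the set of unit vectors $g$ with $\|g-a\|<r$ has normalized surface measure at most $r^{d-1}/2$.*

*Proof* The angular radius of this cap is less than $\pi/2$, and its sine is at most $r$. Its measure is therefore at most $G(r)/(2G(1))$, where $G(r)=\int_0^rs^{d-2}(1-s^2)^{-1/2}\,ds$. Substituting $s=rs'$ gives $G(r)\le r^{d-1}G(1)$. □

**Lemma 1.3** *Let $\|a\|=1$ and $t\ge0$. Let $H=\{x:\langle a,x\rangle\le h\}$ and $H'=\{x:\langle a,x\rangle\le h-t\}$. For all $x,x'$,*
$$\|\mathrm{Proj}_Hx-\mathrm{Proj}_{H'}x'\|^2\le\|x-x'\|^2+\min\{t^2,\ 2t\operatorname{dist}(x',H')\}.$$

*Proof* Put $\xi=\langle a,x\rangle-h$, $\xi'=\langle a,x'\rangle-h+t$, and $w=\xi_+-\xi'_+$. Since $w(\xi-\xi')\ge w^2$, the left-hand side equals
$$\|x-x'-wa\|^2=\|x-x'\|^2-2w(\xi-\xi'+t)+w^2\le\|x-x'\|^2-w^2-2wt.$$
The quantity $-w^2-2wt$ is at most $t^2$. It is also at most $2t\xi'_+=2t\operatorname{dist}(x',H')$. □

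**Lemma 1.4** *Let $S_i=\mathrm{Proj}_{K_i}$ for nonempty closed convex sets $K_i$ in a Hilbert space. Fix a depth $k$, and put*
$$\ell_i(x)=\operatorname{dist}(U_{k,i+1}x,K_i),\qquad\Lambda_m(x)=\sum_{m<i\le k}p_i\ell_i(x).$$

(1) *We have $\|W_kx-x\|\le\Lambda_0(x)$, and $p_i\operatorname{dist}(x,K_i)\le\Lambda_0(x)$ for $i\le k$.*

(2) *If $B(q,r)\subset\bigcap_iK_i$, $r\ge0$, and $0\le m\le k$, then*
$$p_m\|U_{k,m+1}x-q\|^2\le p_m\|x-q\|^2-2r\Lambda_m(x).$$

*Proof* Write $u_i=U_{k,i}x$. Then
$$p_{i-1}\|u_i-x\|=p_i\|S_iu_{i+1}-x\|\le p_i\ell_i(x)+p_i\|u_{i+1}-x\|.$$
By backward induction from $u_{k+1}=x$, the first two expressions are at most $\Lambda_{i-1}(x)$. Since $S_iu_{i+1}\in K_i$, this proves (1).

Let $P$ be the projection onto a closed convex set containing $B(q,r)$. Maximizing over $y\in B(q,r)$ in $\langle v-Pv,y-Pv\rangle\le0$ gives
$$\langle v-Pv,Pv-q\rangle\ge r\|v-Pv\|,\qquad\|Pv-q\|^2\le\|v-q\|^2-2r\|v-Pv\|.\tag{1.7}$$
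By convexity of the squared norm,
$$\|u_i-q\|^2-\|x-q\|^2\le\eta_i\bigl(\|u_{i+1}-q\|^2-\|x-q\|^2-2r\ell_i(x)\bigr).$$
Multiplying by $p_{i-1}$ and summing over $m<i\le k$ proves (2). □

**Lemma 1.5** *Let $K\in\mathcal K$ and $\operatorname{dist}(x,K)\le R$. Then*
$$\operatorname{dist}(x,K)\le\max_{i\le m}\operatorname{dist}(x,H_K(a_i))+(1+R/2)r_m^2.$$

*Proof* We may assume that $\Delta=\operatorname{dist}(x,K)>0$. Put $s=\mathrm{Proj}_Kx$ and $a=(x-s)/\Delta$. Write $K=\{y:\max_{c\in Z}\|y-c\|^2\le4\}$ with $Z$ compact. Slater's condition holds, and $a$ is normal to $K$ at $s$. So the multiplier rule gives a convex combination $\bar c$ of points $c\in Z$ with $\|s-c\|=2$ such that $s-\bar c=\lambda a$ and $0<\lambda\le2$.

Each of these points $c$ satisfies $\|y-s\|^2+2\langle y-s,s-c\rangle\le0$ for $y\in K$. Averaging gives $\|y-s\|^2\le4\langle a,s-y\rangle$. Choose $i\le m$ with $\|a_i-a\|\le r_m$. For $y\in K$,
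$$\langle a_i,y-s\rangle\le-\tfrac14\|y-s\|^2+r_m\|y-s\|\le r_m^2.$$
Therefore $\operatorname{dist}(x,H_K(a_i))\ge\Delta\langle a_i,a\rangle-r_m^2\ge\Delta-(1+\Delta/2)r_m^2$. □

**Lemma 1.6** *For every unit vector $g$ and $0<r\le1$, there are $K'\subset K$ in $\mathcal K$ such that*

(1) *$0\le h_K(a)-h_{K'}(a)\le r^2/4$ for all unit vectors $a$;*

(2) *$h_K(a)=h_{K'}(a)$ for all unit vectors $a$ with $\|a-g\|\ge r$;*

(3) *$\|x_K-x_{K'}\|\ge r/6$.*

*Proof* Put $s=r/3$ and $t=2s^2\le r^2/4$. Choose a unit vector $f$ with $\|f-g\|=s$, and define
$$c=(1+t)g-3f,\qquad K=B(c,1),\qquad K'=K\cap B(-3f,2).$$
We have $\|c+f\|^2=(1-t)^2+2(1+t)s^2=1-t+2t^2\le1$. Thus $-f\in K$ and $\|c\|\le2$. Also $B(c,1-t)\subset K'$. Since a unit ball is an intersection of balls of radius $2$, both sets belong to $\mathcal K$, and (1) holds.

If $\|a-g\|\ge r$, then $\|a-g\|^2\ge4t$, and
$$\|c+a+3f\|^2=(2+t)^2-(1+t)\|a-g\|^2\le4.$$
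So the support point $c+a$ of $K$ lies in $K'$, which gives (2).

The point $-f\in K'$ has minimum norm in $B(-3f,2)$, so $x_{K'}=-f$. The point $x_K$ lies on the line $\mathbb Rc$, whose distance from $-f$ is
$$\frac{(1+t)s\sqrt{1-s^2/4}}{\|c\|}\ge\frac s2.$$
This gives (3). □

## 2 Main results

**Theorem 2.1** *Consider the model iteration (1.4), with arbitrary $\alpha_n,\beta_n\in(0,1)$.*

(a) *For any normals, weights, and depths, and any positive integers $m,n$,*
$$9n\sum_{i>m}p_i\le m^{1+\theta}\quad\Longrightarrow\quad E_n\ge\frac1{24}m^{-1/(d-1)}.$$
*In particular, under (1.3),*
$$E_n\ge\frac1{24}\left\lceil\frac{\log(9n/(1-\eta))}{\log(1/\eta)}\right\rceil^{-1/(d-1)},\quad\forall n\ge1.\tag{2.1}$$

(b) *Suppose that $k_n=n$, the normals are evenly spread, and $\inf_ii(1-\eta_i)>0$. Then $E_n\ge c\,\varepsilon_n$ for all $n$, where $c>0$ does not depend on $n$, $\{\alpha_j\}$, or $\{\beta_j\}$.*

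*Proof* We proceed in four steps.

Step 1. We compare two orbits.

Fix $m$, and put $r=m^{-1/(d-1)}$. By Lemma 1.2, the set $G_m$ of unit vectors $g$ with $\|a_i-g\|\ge r$ for all $i\le m$ has measure at least $1/2$. For $g\in G_m$, take $K$ and $K'$ from Lemma 1.6, and put $t_i=h_K(a_i)-h_{K'}(a_i)$. Then $t_i=0$ for $i\le m$.

Primes will refer to $K'$. Put $D_j=\|x_j-x'_j\|$, so that $D_1=0$. By Lemma 1.6(3) and the triangle inequality,
$$D_n^2\le r^2/144\quad\Longrightarrow\quad E_n\ge r/24.\tag{2.2}$$

Fix $j$, and put $b_i=\|U_{k_j,i}x_j-U'_{k_j,i}x'_j\|^2-D_j^2$. Convexity and Lemma 1.3 give
$$b_{k_j+1}=0,\qquad b_i\le\eta_i\bigl(b_{i+1}+\min\{t_i^2,2t_i\ell'_i(x'_j)\}\bigr).$$
We iterate this inequality and insert the result in (1.4). Since $|1-\mu\alpha_j|\le1-\sigma\alpha_j$, we obtain
$$D_{j+1}^2\le(1-\sigma\alpha_j\beta_j)D_j^2+\beta_j\sum_{m<i\le k_j}p_i\min\{t_i^2,2t_i\ell'_i(x'_j)\}.\tag{2.3}$$

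Step 2. We prove (a).

Put $T=\sum_{i>m}p_i$. Let $T(g)$ be the part of this sum over the indices with $\|a_i-g\|<r$. By Lemma 1.2, the integral of $T(g)$ over the sphere is at most $T/(2m)$. Hence some $g\in G_m$ has $T(g)\le T/m$. For this $g$, inequality (2.3), Lemma 1.6, and the hypothesis $9nT\le m^{1+\theta}=m/r^2$ give
$$D_n^2\le n\,\frac{r^4}{16}\,\frac Tm\le\frac{r^2}{144}.$$
Now (2.2) applies. Under (1.3), we have $T\le\eta^m/(1-\eta)$. If $m$ is the ceiling in (2.1), then $9nT\le1$, which proves (2.1).

Step 3. We bound $D_n$ in the setting of (b), where $\sum_ip_i$ may diverge.

Take any $g\in G_m$ and any integer $1\le l\le m$. Let $B(z,1/2)\subset K'$. By (1.6),
$$\|x'_j-z\|\le R:=\max\{\|x_1\|+3,\ 3\mu/\sigma\}.\tag{2.4}$$
The constants $\kappa_1,\kappa_2,\kappa_3$ in this step depend only on $R$, $\mu$, and the normals.

Let $j>m$, $x=x'_j$, $y=\mathrm{Proj}_{K'}x$, and $\Delta=\|x-y\|$. Suppose that $\Delta>0$, and put $q=y+(\Delta/R)(z-y)$. Then $B(q,\Delta/(2R))\subset K'$ and $\|x-q\|\le2\Delta$. Lemma 1.4(2) gives
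$$\Lambda'_m(x)\le4Rp_m\Delta.$$
This also holds if $\Delta=0$, because then every $\ell'_i(x)$ vanishes. Lemmas 1.5 and 1.4(1) give $\Delta\le\Lambda'_0(x)/p_l+(1+R/2)r_l^2$. Consequently,
$$\Lambda'_m(x'_j)\le\kappa_1\frac{p_m}{p_l}\bigl(\Lambda'_0(x'_j)+p_ll^{-\theta}\bigr).$$
For $j\le m$, the left-hand side is zero, so this holds for every $j$. Put $\lambda=\kappa_1r^2p_m/(2p_l)$. The second entry of the minimum in (2.3) yields
$$D_{j+1}^2\le(1-\sigma\alpha_j\beta_j)D_j^2+\lambda\beta_j\Lambda'_0(x'_j)+\lambda p_ll^{-\theta}.\tag{2.5}$$

On the other hand, Lemma 1.4(2) for the ball $B(z,1/2)$, together with (1.4) and (2.4), gives
$$\|x'_{j+1}-z\|^2\le\|x'_j-z\|^2-\beta_j\Lambda'_0(x'_j)+\kappa_2\alpha_j\beta_j.\tag{2.6}$$
Thus $V_j=D_j^2/\lambda+\|x'_j-z\|^2$ satisfies $V_1\le R^2$ and
$$V_{j+1}\le(1-\sigma\alpha_j\beta_j)V_j+(\kappa_2+\sigma R^2)\alpha_j\beta_j+p_ll^{-\theta}.$$
By induction, $V_n\le R^2+\kappa_2/\sigma+np_ll^{-\theta}$. Hence
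$$D_n^2\le\kappa_3r^2\frac{p_m}{p_l}\bigl(1+np_ll^{-\theta}\bigr).\tag{2.7}$$

Step 4. We prove (b).

Put $b=\inf_ii(1-\eta_i)>0$. For all integers $J\ge2$ and $l\ge1$,
$$\frac{p_{Jl}}{p_l}\le\exp\Bigl(-b\sum_{l<i\le Jl}\frac1i\Bigr)\le\Bigl(\frac2J\Bigr)^b.$$
Fix $J$ with $2\kappa_3(2/J)^b\le1/144$. Let $l$ be the least positive integer with $np_l\le l^\theta$, and take $m=Jl$. Then (2.7) and (2.2) give $E_n\ge(Jl)^{-\theta/2}/24$. Taking instead $m=n$ in Step 1 gives $D_n=0$, so $E_n\ge n^{-\theta/2}/24$. Therefore
$$E_n\ge\tfrac1{24}\bigl(J\min\{l,n\}\bigr)^{-\theta/2}.$$

If $l=1$, then the claim follows from $\varepsilon_n^2\le1+1/p_1$. Otherwise, put $m_*=\min\{l-1,n\}$. Minimality of $l$ gives $np_{m_*}>m_*^\theta$, so $\varepsilon_n^2\le2m_*^{-\theta}$. Since $\min\{l,n\}\le2m_*$, the claim follows in this case too. □

For example, let $d=3$ and $\eta_i=1/2$. Part (a) with $m=1736$ shows that $E_n<10^{-3}$ requires $n>10^{500}$, however the other parameters are chosen.

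The next theorem supplies the matching upper bounds. It concerns the full iteration (1.2) and does not require (1.3).

**Theorem 2.2** *Let $S_i=\mathrm{Proj}_{K_i}$ for closed convex sets $K_i\subset H_1$. Suppose that, for some $z\in H_1$ and $\rho>0$,*
$$B(z,\rho)\subset C\cap\bigcap_iK_i,\qquad B(Az,\rho\|A\|)\subset Q.$$
*Let $\{x_n\}$ be given by (1.2), with arbitrary weights in $(0,1)$ and with*
$$\beta_n\ge\bar\beta>0,\qquad\gamma_n\ge\bar\gamma>0,\qquad\frac2{\sigma\bar\beta}<\liminf_{n\to\infty}n\alpha_n\le\limsup_{n\to\infty}n\alpha_n<\infty.\tag{2.8}$$
*Let $R\ge\max\{\|x_1-z\|,\mu\|Fz\|/\sigma\}$, and put*
$$\delta_m=\sup\{\operatorname{dist}(x,\Omega):x\in B(z,R)\cap C\cap A^{-1}(Q)\cap K_1\cap\dots\cap K_m\}.$$
*Let $\{\omega_n\}$ be nonincreasing, with $\{n^2\omega_n\}$ nondecreasing and*
$$\min_{1\le m\le k_n}\Bigl(\delta_m+\frac1{np_m}\Bigr)\le\omega_n,\quad\forall n\ge1.\tag{2.9}$$
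*Then $\|x_n-\tilde x\|^2\le\kappa\omega_n$ for all $n$, where $\kappa$ depends only on $R,\rho,\tau,\mathcal L,\mu,\gamma,\|A\|,\bar\beta,\bar\gamma$, and $\{\alpha_n\}$.*

*Proof* All constants below have the stated dependence. Put $v_n=W_{k_n}y_n$. By (1.6), $x_n,v_n\in B(z,R)$. Strong monotonicity and (1.1) give $\|\tilde x-z\|\le\|Fz\|/\tau$. Thus $\|Fv_n\|$, $\|F\tilde x\|$, and $\|x_n-\tilde x\|$ are bounded by constants.

Step 1. We estimate the progress towards $z$.

Put $w_n=(I-\mathrm{Proj}_Q)Ax_n$, $u_n=x_n-\gamma A^*w_n$, and
$$\Gamma_n=\gamma\|A\|\|w_n\|+\operatorname{dist}(u_n,C)+\Lambda_0(y_n),$$
where $\Lambda_0$ is taken at depth $k_n$. By (1.7),
$$\langle w_n,Ax_n-Az\rangle\ge\|w_n\|^2+\rho\|A\|\|w_n\|.$$
Since $\gamma\|A\|^2<2$, it follows that $\|u_n-z\|^2\le\|x_n-z\|^2-2\rho\gamma\|A\|\|w_n\|$. We now apply (1.7) to $C$, then convexity to $y_n$, and then Lemma 1.4(2). This gives
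$$\|v_n-z\|^2\le\|x_n-z\|^2-2\bar\gamma\rho\Gamma_n.$$
Consequently,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\bar\gamma\rho\beta_n\Gamma_n+\kappa_1\alpha_n.\tag{2.10}$$

Step 2. We estimate the distance from $v_n$ to $\Omega$.

Let $m$ attain the minimum in (2.9). The point $y_n$ lies on the segment from $x_n$ to $\mathrm{Proj}_Cu_n$. So Lemma 1.4(1) gives
$$\|v_n-x_n\|\le\Gamma_n,\qquad\operatorname{dist}(v_n,C)\le\Gamma_n,\qquad\operatorname{dist}(v_n,K_i)\le2\Gamma_n/p_m\quad(i\le m).$$
Put $s=(2+\gamma^{-1}\|A\|^{-2})\Gamma_n/p_m$. Then $v_n$ is within $s$ of each of $C,K_1,\dots,K_m$, and $Av_n$ is within $s\|A\|$ of $Q$.

The point $\hat v=(\rho v_n+sz)/(\rho+s)$ satisfies all these constraints. This is clear if $s=0$. If $s>0$ and $v_n=y+e$ with $y\in K_i$ and $\|e\|\le s$, then $\hat v$ is a convex combination of $y$ and $z+\rho e/s\in K_i$. The same argument applies to $C$ and, after applying $A$, to $Q$. Since $\hat v\in B(z,R)$ and $\|v_n-\hat v\|\le sR/\rho$, we obtain
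$$\operatorname{dist}(v_n,\Omega)\le\delta_m+\kappa_2\Gamma_n/p_m\le\omega_n(1+\kappa_2n\Gamma_n).\tag{2.11}$$

Step 3. We combine the two estimates.

Put $\varphi_n=(I-\mu\alpha_nF)v_n$. Lemma 1.1 and (1.1) give
$$\begin{aligned}\|\varphi_n-\tilde x\|^2&\le(1-\sigma\alpha_n)^2\|v_n-\tilde x\|^2-2\mu\alpha_n\langle F\tilde x,\varphi_n-\tilde x\rangle\\&\le(1-\sigma\alpha_n)\|x_n-\tilde x\|^2+\kappa_3\alpha_n\bigl(\operatorname{dist}(v_n,\Omega)+\alpha_n\bigr).\end{aligned}$$
The sequence $\{n\alpha_n\}$ is bounded, and $\omega_n\ge1/n$. Hence (2.11) yields
$$\|x_{n+1}-\tilde x\|^2\le(1-\sigma\bar\beta\alpha_n)\|x_n-\tilde x\|^2+\kappa_4\omega_n\beta_n\Gamma_n+\kappa_4\omega_n/n.\tag{2.12}$$

Define
$$V_n=\|x_n-\tilde x\|^2+\frac{\kappa_4\omega_n}{2\bar\gamma\rho}\|x_n-z\|^2.$$
Adding $\kappa_4\omega_n/(2\bar\gamma\rho)$ times (2.10) to (2.12) cancels $\Gamma_n$. Since $\omega_{n+1}\le\omega_n$ and $\|x_n-z\|\le R$, we get
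$$V_{n+1}\le(1-\sigma\bar\beta\alpha_n)V_n+\kappa_5\omega_n/n.$$

By (2.8), there are $\zeta>0$ and $n_0$ such that $\sigma\bar\beta\alpha_n\ge(2+\zeta)/n$ for $n\ge n_0$. Since $\omega_n\ge1/n$, we can choose $\kappa\ge\kappa_5/\zeta$ with $V_n\le\kappa\omega_n$ for $n\le n_0$. If this inequality holds for some $n\ge n_0$, then
$$V_{n+1}\le\kappa\omega_n\Bigl(1-\frac2n\Bigr)\le\kappa\omega_n\frac{n^2}{(n+1)^2}\le\kappa\omega_{n+1}.$$
The theorem follows by induction. □

Together, the two theorems give the exact order for the model problem.

**Corollary 2.1** *Consider (1.4) with $k_n=n$, evenly spread normals, and $\inf_ii(1-\eta_i)>0$. Every choice of $\{\alpha_n\}$ and $\{\beta_n\}$ gives $E_n\ge c\,\varepsilon_n$. Every choice satisfying (2.8) gives $E_n\asymp\varepsilon_n$. In particular, the optimal order is*
$$\begin{cases}(\log n)^{-1/(d-1)}&\text{if }\eta_i=\eta\in(0,1)\text{ for all }i,\\ n^{-1/\max\{d-1,\ 2+b(d-1)\}}&\text{if }\eta_i=(i/(i+1))^b\text{ with }b>0.\end{cases}$$

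*Proof* The lower bound is Theorem 2.1(b). For the upper bound, we use Theorem 2.2 with $\rho=1/2$ and $R$ from (2.4). Lemma 1.5 gives $\delta_m=O(m^{-\theta})$, uniformly over $\mathcal K$.

The sequence $\varepsilon_n^2$ is nonincreasing, and
$$n^2\varepsilon_n^2=\min_{m\le n}\bigl(n^2m^{-\theta}+n/p_m\bigr)$$
is nondecreasing. Indeed, each term increases with $n$, and since $\theta\le2$, the new term $(n+1)^{2-\theta}+(n+1)/p_{n+1}$ is at least $n^{2-\theta}+n/p_n$. So a constant multiple of $\varepsilon_n^2$ can serve as $\omega_n$.

For constant weights, take $m=\lceil\log n/(2\log(1/\eta))\rceil$ in (1.5), and compare with (2.1). For the second family, $p_m=(m+1)^{-b}$. The minimum in (1.5) is then attained, up to a constant factor, at $m\asymp\min\{n,n^{1/(\theta+b)}\}$. □

We now let the form of the iteration change as well, and count projections instead of steps. A *nonadaptive nonexpansive scheme* starts from $z_0\in\mathbb R^d$, performs finitely many steps, and returns the last vector. Each step has one of two forms:

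(i) $z_k=\mathrm{Proj}_{H_K(b_k)}z_{k-1}$ for a unit vector $b_k$;

(ii) $z_k=\Phi_k(z_0,\dots,z_{k-1})$, where
$$\|\Phi_k(z_0,\dots,z_{k-1})-\Phi_k(z'_0,\dots,z'_{k-1})\|\le\max_{j<k}\|z_j-z'_j\|.$$

The starting point, the order of the steps, the vectors $b_k$, and the mappings $\Phi_k$ are chosen in advance, possibly at random, and independently of $K$. Convex combinations of earlier vectors and descent steps are of type (ii). So the class contains (1.4), even with weights that change from one iteration to the next. It also contains cyclic, simultaneous, and random projection versions of Yamada's method.

**Theorem 2.3** *Let $\hat x$ be the output of a nonadaptive nonexpansive scheme with at most $N\ge1$ steps of type* (i). *Then*
$$\sup_{K\in\mathcal K}\mathbb E\|\hat x-x_K\|\ge\frac1{24}(5N)^{-1/(d+1)}.$$
*For fixed $d$, this order is attained by (1.4) with evenly spread normals, control sequences satisfying (2.8), and*
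$$\eta_i=1-(i+1)^{-2},\qquad k_n=\lceil n^{(d-1)/2}\rceil.$$

*Proof* Put $r=(5N)^{-1/(d+1)}$. For a unit vector $g$, let $\nu(g)$ be the expected number of steps of type (i) with $\|b_k-g\|<r$. By Lemma 1.2 and Fubini's theorem, some $g$ has $\nu(g)\le Nr^{d-1}/2$.

Take $K$ and $K'$ from Lemma 1.6, and run the scheme on both with the same random choices. Put $D_k=\max_{j\le k}\|z_j-z'_j\|$. A step of type (ii) does not increase $D_k$, and neither does a projection with $\|b_k-g\|\ge r$. By Lemma 1.3, every other projection increases $D_k^2$ by at most $r^4/16$. Hence
$$\mathbb E\|\hat x-\hat x'\|^2\le\frac{r^4}{16}\nu(g)\le\frac{Nr^{d+3}}{32}=\frac{r^2}{160}.$$
Thus $\mathbb E\|\hat x-\hat x'\|\le r/12$. Since $\|x_K-x_{K'}\|\ge r/6$, one of the two expected errors is at least $r/24$.

For the stated weights and depths, $p_m\ge1/2$ for all $m$, and $\delta_{k_n}=O(1/n)$ by Lemma 1.5. Theorem 2.2, with $\omega_n$ a multiple of $1/n$, gives $E_n=O(n^{-1/2})$. Computing $x_n$ takes $\sum_{j<n}k_j=O(n^{(d+1)/2})$ projections. A budget of $N$ projections therefore gives error $O(N^{-1/(d+1)})$. □

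The body that realizes the bound in Theorem 2.1 depends on $n$. Our last result shows that logarithmic slowness also occurs on one fixed set, for almost all data, and for mappings that need not be projections.

**Theorem 2.4** *Let $d\ge2$. Let $S_i$ be nonexpansive mappings on $\mathbb R^d$ whose fixed point sets are half-spaces with intersection $B(0,1)$. In (1.2), take $C=Q=\mathbb R^d$, $A=I$, and $Fx=x-u$ with $\|u\|>1$, so that $\tilde x=u/\|u\|$. Fix any depths and parameters that satisfy (1.3) and $\sum_n\alpha_n\beta_n=\infty$. Then, for almost every such $u$ and every $x_1$,*
$$\limsup_{n\to\infty}(\log n)^{2/(d-1)}\|x_n-\tilde x\|>0.$$

*Proof* Let $a_i$ be the outer unit normal of $\mathrm{Fix}(S_i)$. Then $S_i$ fixes every $x$ with $\langle a_i,x\rangle\le1$. Put
$$n_j=2^{2^j},\qquad m_j=\left\lceil\frac{2\log n_{j+1}}{\log(1/\eta)}\right\rceil,$$
so that $m_j\asymp2^j$ and $p_{m_j}\le n_{j+1}^{-2}$. Since $\sum_n\alpha_n\beta_n=\infty$, the set
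$$\mathcal J=\Bigl\{j\ge1:\sum_{n_j\le n<n_{j+1}}\alpha_n\beta_n\ge j^{-2}\Bigr\}$$
is infinite.

For a unit vector $e$, put $\rho_j(e)=\min_{i\le m_j}\|a_i-e\|$. For $0<c\le1$, Lemma 1.2 shows that $\rho_j(e)<cm_j^{-\theta/2}$ holds on a set of measure at most $c^{d-1}/2$. By Fatou's lemma, the vectors $e$ with $m_j^\theta\rho_j(e)^2\to0$ along $\mathcal J$ form a null set. Let $e=u/\|u\|$ lie outside this set. Then there are $c'>0$ and an infinite $\mathcal J'\subset\mathcal J$ with
$$\langle a_i,e\rangle\le1-\rho_j(e)^2/2\le1-c'2^{-j\theta},\qquad j\in\mathcal J',\ i\le m_j.$$

Suppose that $\|x_n-e\|=o((\log n)^{-\theta})$. Then
$$\max_{n_j\le n\le n_{j+1}}\|x_n-e\|=o(2^{-j\theta}).\tag{2.13}$$
For large $j\in\mathcal J'$ and $n_j\le n<n_{j+1}$, the point $x_n$ is therefore fixed by $S_1,\dots,S_{m_j}$. Whenever $S_ix=x$, we have $\|U_{k,i}x-x\|\le\eta_i\|U_{k,i+1}x-x\|$. Every $U_{k,i}$ is nonexpansive and fixes $0$, so
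$$\|W_{k_n}x_n-x_n\|\le2p_{m_j}\|x_n\|\le4n_{j+1}^{-2}.$$
Also $\|W_{k_n}x_n-e\|\le\|x_n-e\|$, so $\langle e,u-W_{k_n}x_n\rangle\ge(\|u\|-1)/2$ for large $n$. Summing the identity
$$x_{n+1}-x_n=\beta_n(W_{k_n}x_n-x_n)+\mu\alpha_n\beta_n(u-W_{k_n}x_n)$$
over $n_j\le n<n_{j+1}$ gives
$$\langle e,x_{n_{j+1}}-x_{n_j}\rangle\ge\frac{\mu(\|u\|-1)}{2j^2}-\frac4{n_{j+1}}.$$
For large $j\in\mathcal J'$, this contradicts (2.13). □

**Remark 2.1** On the model problem, assumption (1.3) makes accuracy $\epsilon$ cost at least $\exp(c\,\epsilon^{-(d-1)})$ steps for small $\epsilon$. Changing the weights and depths reduces the cost to $O(\epsilon^{-(d+1)})$ projections, and no nonadaptive nonexpansive scheme improves this order.

The last bound is not caused by a lack of information. Let $y_m$ be the minimum-norm point of $\bigcap_{i\le m}H_K(a_i)$, with evenly spread normals. By Lemma 1.5,
$$\|x_K-y_m\|^2\le\|x_K\|^2-\|y_m\|^2\le6\operatorname{dist}(y_m,K)=O(m^{-\theta}).$$
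So $O(\epsilon^{-(d-1)})$ half-spaces already determine $x_K$ to within $\epsilon$, and the remaining factor $\epsilon^{-2}$ is due to the form of the scheme. Theorem 2.3 does not cover adaptive normals or step sizes, reflections, or inertial extrapolation. We do not know whether the exponent $2/(d-1)$ in Theorem 2.4 can be replaced by $1/(d-1)$.
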